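\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\def\wt{\widetilde}

\begin{document}

\title{Gaussian Tail Bounds via Nested Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen obtained monotone sequences of upper and lower bounds for the standard Gaussian tail probability $\Phi(-x)$, $x>0$, with an explicit estimate of their relative errors, by ending Laplace's continued fraction with a suitable square root. We give a short, self-contained proof of his entire theorem. After a rescaling, the bounds come from nested intervals, and the nesting follows from the convexity of one sequence of Wallis-type integrals. The argument also improves the uniform estimate for the relative error of the $k$-th bound from order $k^{-2}$ to order $k^{-3}$.
\end{abstract}

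\section{Introduction}

Let $\phi$ and $\Phi$ be the density and the distribution function of the standard Gaussian law. Many inequalities for the tail probability $\Phi(-x)$ originate in the formula
\[
	\frac{\phi(x)}{\Phi(-x)} \ = \ x + \cfrac{1}{x + \cfrac{2}{x + \cfrac{3}{x + \cdots}}} ,
	\qquad x > 0 ,
\]
of Laplace (1805). One stops after $k$ steps and replaces the remaining tail by a number $g > 0$. For given $x \ge 0$, the resulting fraction $H_k(g)$ and its approximation error $D_k(g)$ are defined by
\[
	H_0(g) := g , \qquad
	H_{k+1}(g) := H_k \Bigl( x + \frac{k+1}{g} \Bigr) , \qquad
	D_k(g) := \frac{\phi(x)}{H_k(g)} - \Phi(-x) .
\]
Throughout, $k$ is a nonnegative integer, and dependence on $x$ is suppressed in the notation. Since each step reverses the direction of monotonicity,
\begin{equation}
\label{eq:monotone}
	(-1)^k D_k(g) \ \text{ is strictly decreasing in } g > 0 .
\end{equation}

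The classical inequalities of Birnbaum (1942), Sampford (1953) and Komatu (1955) correspond to the first few of the tails
\[
	g_{k,j} \ := \ \sqrt{k + j/2 + x^2/4} + x/2 , \qquad j = 1,2 .
\]
For general $k$ see Shenton (1954) and Kouba (2006). An approximation is exact at $x = 0$ if its tail takes the value $\sqrt{c_k}$ there, where
\[
	c_0 \ := \ 2/\pi , \qquad c_{k+1} \ := \ (k+1)^2/c_k .
\]
D\"umbgen (2026), who writes $c_k^*$ for these constants, studied the two choices
\begin{align*}
	g_k \ &:= \ \sqrt{c_k + x^2/4} + x/2 , \\
	\wt g_k \ &:= \ \sqrt{c_k + (k+1-c_k)^2 x^2} + (c_k - k) x .
\end{align*}
For $k = 0$ they give upper bounds due to Pollak (1956) and Boyd (1959), respectively; we cite the latter after Gasull and Utzet (2014). The errors of these approximations will be denoted by
\[
	\Delta_{k,j} := D_k(g_{k,j}) , \qquad
	\Delta_k := D_k(g_k) , \qquad
	\wt\Delta_k := D_k(\wt g_k) .
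\]
D\"umbgen's main theorem, restated as Theorem~\ref{thm:main} below, determines their signs and their order for $x > 0$. It also shows that $|\wt\Delta_{k+2}| < |\wt\Delta_k|$ and bounds $|\wt\Delta_k|/\Phi(-x)$.

The only earlier proof of this theorem known to us is the original one. It finds the sign of each error by differentiating in $x$ and counting sign changes. The comparison of $k$ with $k+2$ is a separate computation with products of square roots. Both parts use the delicate estimate $c_k > k + 1/2 + 1/(8k+8)$. We need none of these three ingredients. A single inclusion of intervals, for fixed $x$, gives the sign of $\wt\Delta_k$, its monotonicity in $k$ and the error estimate.

Nested value sets are a standard tool for continued fractions, see Lorentzen and Waadeland (1992), and Segura (2011) passes bounds through the same recurrence in the setting of parabolic cylinder functions. The right endpoints of our intervals and the identity in Lemma~\ref{lem:nested}(i) occur, in another scaling, in the last part of D\"umbgen's proof. Our numbers $a_{k+1}$ appear in his paper as the rates of certain exponential tails. What we add is that these numbers form a convex sequence, and that this convexity makes the intervals nested.

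Section~\ref{sec:prep} treats the exact tails and the constants $c_k$. Section~\ref{sec:main} contains the intervals, the theorem and the improved error estimate.

\section{Preparatory Steps}
\label{sec:prep}

\subsection{The exact tails}

For $x \ge 0$ put
\[
	I_k \ := \ \int_0^\infty t^k e^{-xt - t^2/2} \, dt ,
	\qquad
	r_k \ := \ x + I_{k+1}/I_k .
\]
The following facts are well known, as is this use of the Cauchy--Schwarz inequality; compare Kouba (2006, Proposition~8).

\begin{Lemma}
\label{lem:tails}
We have $r_0 = \phi(x)/\Phi(-x)$ and $r_k = x + (k+1)/r_{k+1}$, so that $D_k(r_k) = 0$. Moreover, $\sqrt{k} < r_k < g_{k,2}$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tails}]
Completing the square gives $I_0 = \Phi(-x)/\phi(x)$. Integration by parts shows that
\[
	r_k I_k \ = \ \int_0^\infty t^k (x+t) e^{-xt - t^2/2} \, dt
\]
equals $1$ for $k = 0$ and $k I_{k-1}$ for $k \ge 1$. This proves the identities. By the Cauchy--Schwarz inequality, $I_{k+1}^2 < I_k I_{k+2}$, that is, $r_k < r_{k+1}$. Hence
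\[
	r_k (r_k - x) \ < \ r_{k+1}(r_k - x) \ = \ k+1 \ < \ r_{k+1}^2 .
\]
Both inequalities follow, because $g_{k,2}$ is the positive root of $g(g-x) = k+1$.
\end{proof}

\subsection{A convex sequence}

Let
\[
	b_k \ := \ 1/\sqrt{c_k} , \qquad a_k \ := \ (c_k - k) b_k .
\]
The recursion for $c_k$ reads $b_k b_{k+1} = 1/(k+1)$. Therefore
\begin{equation}
\label{eq:ab}
	a_{k+1} \ = \ \frac{1}{b_{k+1}} - \frac{1}{b_k} \ = \ (k+1-c_k) b_k ,
	\qquad\text{so}\qquad
	a_k + a_{k+1} \ = \ b_k .
\end{equation}

\begin{Lemma}
\label{lem:convex}
The sequence $(a_k)_{k \ge 0}$ is positive, strictly decreasing and convex. In particular, $k + 1/2 < c_k < k+1$. Furthermore,
\begin{equation}
\label{eq:difference}
	a_k - a_{k+1} \ < \ \frac{b_k}{4k+2} .
\end{equation}
\end{Lemma}

Inequality \eqref{eq:difference} is needed only for the error estimate. It is equivalent to the known bound $c_k < k + 1/2 + 1/(8k+4)$, which is part of D\"umbgen's Lemma~2 and also results from truncating Brouncker's continued fraction; for the latter see Cao et al.\ (2015, Section~6).

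\begin{proof}[\bf Proof of Lemma~\ref{lem:convex}]
We have
\[
	b_k \ = \ \sqrt{2/\pi} \int_0^{\pi/2} \cos^k t \, dt ,
	\qquad
	a_k \ = \ \sqrt{2/\pi} \int_0^{\pi/2} \frac{\cos^k t}{1 + \cos t} \, dt .
\]
Indeed, the first formula holds for $k = 0,1$, and both of its sides obey Wallis' recursion $b_{k+2} = b_k (k+1)/(k+2)$. The second holds for $k = 0$, and both of its sides obey $a_k + a_{k+1} = b_k$. For $0 < t < \pi/2$ the geometric sequence $(\cos^k t)_k$ is positive, strictly decreasing and convex, so the same is true of $(a_k)_k$. By \eqref{eq:ab}, the inequalities $a_k > a_{k+1} > 0$ say that $k + 1/2 < c_k < k+1$.

Now let $u := \tan(t/2)$. From $\sin t = 2u/(1+u^2)$, $\cos t = (1-u^2)/(1+u^2)$ and $u' = (1+u^2)/2$ we get
\[
	\frac{d}{dt} \bigl[ 2 (u + u^3) \cos^{k+1} t \bigr]
	\ = \ \bigl( 1 - (4k+2) u^2 - 3u^4 \bigr) \cos^k t .
\]
The function in square brackets vanishes at $0$ and $\pi/2$, so
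\[
	(4k+2) \int_0^{\pi/2} u^2 \cos^k t \, dt \ < \ \int_0^{\pi/2} \cos^k t \, dt .
\]
This is \eqref{eq:difference}, since $u^2 = (1 - \cos t)/(1 + \cos t)$.
\end{proof}

\section{Nested Intervals and the Main Bounds}
\label{sec:main}

\subsection{The rescaled continued fraction}

We multiply the $k$-th tail by $b_k$. Since $b_k b_{k+1} = 1/(k+1)$, one step of the continued fraction becomes the decreasing map
\[
	T_k(v) \ := \ b_k x + 1/v , \qquad v > 0 ,
\]
in the sense that
\begin{equation}
\label{eq:step}
	H_{k+1}(v/b_{k+1}) \ = \ H_k \bigl( T_k(v)/b_k \bigr) .
\end{equation}
Likewise, the rescaled exact tails $v_k := b_k r_k$ satisfy $v_k = T_k(v_{k+1})$. With $s_k := \sqrt{1 + a_k^2 x^2}$ we define
\[
	L_k \ := \ a_k x + s_{k+1} , \qquad
	U_k \ := \ a_k x + s_k , \qquad
	J_k \ := \ [L_k, U_k] .
\]
By \eqref{eq:ab}, the left endpoint is the tail we are interested in: $L_k = b_k \wt g_k$.

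\begin{Lemma}
\label{lem:nested}
For $x > 0$ and all $k \ge 0$,
\begin{itemize}
\item[\rm(i)] $T_k(U_{k+1}) = L_k$ and $T_k(J_{k+1}) \subset [L_k, U_k)$;
\item[\rm(ii)] $L_k < v_k < U_k$.
\end{itemize}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:nested}]
(i) Since $1/U_{k+1} = s_{k+1} - a_{k+1} x$ and $b_k = a_k + a_{k+1}$, we have $T_k(U_{k+1}) = L_k$. Thus the intervals $T_k(J_{k+1})$ and $J_k$ have the same left endpoint, and it suffices to compare their lengths. The function $a \mapsto \sqrt{1 + a^2x^2}$ is strictly increasing and convex on $(0,\infty)$, so $(s_k)_k$ is strictly decreasing and convex by Lemma~\ref{lem:convex}. As $T_k$ strictly shortens distances on $(1,\infty) \supset J_{k+1}$,
\[
	|T_k(J_{k+1})| \ < \ |J_{k+1}| \ = \ s_{k+1} - s_{k+2} \ \le \ s_k - s_{k+1} \ = \ |J_k| .
\]

(ii) Fix $\lambda > 1$. By Lemmas~\ref{lem:tails} and~\ref{lem:convex} and $0 < a_k < b_k \to 0$, each of $v_k$, $L_k$, $U_k$ tends to $1$ as $k \to \infty$. Hence $L_k/\lambda \le v_k \le \lambda U_k$ for all large $k$. These inequalities pass from $k+1$ to $k$, because (i) gives
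\[
	T_k(\lambda U_{k+1}) \ge T_k(U_{k+1})/\lambda = L_k/\lambda ,
	\qquad
	T_k(L_{k+1}/\lambda) \le \lambda T_k(L_{k+1}) \le \lambda U_k .
\]
So they hold for all $k$, and letting $\lambda \downarrow 1$ yields $v_k \in J_k$. Now (i) shows that $v_k = T_k(v_{k+1}) < U_k$ for every $k$. This in turn implies $v_k = T_k(v_{k+1}) > T_k(U_{k+1}) = L_k$.
\end{proof}

\subsection{Consequences for the approximation errors}

\begin{Theorem}[D\"umbgen 2026, Theorem 1]
\label{thm:main}
For $x > 0$ and $k \ge 0$,
\begin{equation}
\label{eq:chain}
\begin{aligned}
	\Delta_{k,1} > \Delta_k > \wt\Delta_k > 0 > \Delta_{k,2} & \qquad (k \text{ even}) , \\
	\Delta_{k,1} < \Delta_k < \wt\Delta_k < 0 < \Delta_{k,2} & \qquad (k \text{ odd}) ,
\end{aligned}
\end{equation}
and
\begin{equation}
\label{eq:sequences}
	\wt\Delta_0 > \wt\Delta_2 > \wt\Delta_4 > \cdots ,
	\qquad
	\wt\Delta_1 < \wt\Delta_3 < \wt\Delta_5 < \cdots .
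\end{equation}
For $x \ge 0$ and $k \ge 0$,
\begin{equation}
\label{eq:error}
	\frac{|\wt\Delta_k|}{\Phi(-x)} \ \le \ \frac{1}{8 (k+3/2)^{3/2} \sqrt{k + 3/2 + x^2}} .
\end{equation}
\end{Theorem}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
If $x = 0$, then $\wt g_k = 1/b_k$ and every $T_j$ fixes $1$, so \eqref{eq:step} gives $\wt\Delta_k = b_0 \phi(0) - 1/2 = 0$. From now on let $x > 0$.

In view of \eqref{eq:monotone} and $D_k(r_k) = 0$, assertion \eqref{eq:chain} means that
\[
	g_{k,1} \ < \ g_k \ < \ \wt g_k \ < \ r_k \ < \ g_{k,2} .
\]
The first inequality holds because $c_k > k + 1/2$. So does the second, as $g_k$ and $\wt g_k$ are the values of the strictly decreasing function $y \mapsto x + \sqrt{c_k + y^2} - y$ at $x/2$ and at $(k+1-c_k)x < x/2$. The last two are contained in Lemmas~\ref{lem:nested}(ii) and~\ref{lem:tails}.

By Lemma~\ref{lem:nested}(i), $T_{k+1}(L_{k+2}) < U_{k+1}$, whence $T_k(T_{k+1}(L_{k+2})) > L_k$. Together with \eqref{eq:step} and \eqref{eq:monotone} this gives $(-1)^k \wt\Delta_{k+2} < (-1)^k \wt\Delta_k$, which is \eqref{eq:sequences}.

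For \eqref{eq:error}, put $\ell := k+1$, $w_\ell := U_\ell$ and $w_j := T_j(w_{j+1})$ for $j = k, \ldots, 0$. Then $w_j \in J_j$ and $w_k = L_k$, so $w_0 = b_0 H_k(\wt g_k)$ by \eqref{eq:step}. Applying $|T_j(v) - T_j(w)| = |v-w|/(vw)$ repeatedly, we obtain
\begin{equation}
\label{eq:exact}
	\frac{|\wt\Delta_k|}{\Phi(-x)}
	\ = \ \frac{|v_0 - w_0|}{w_0}
	\ = \ \frac{U_\ell - v_\ell}{w_0 \prod_{j=1}^{\ell} v_j w_j} .
\end{equation}
By Lemma~\ref{lem:nested}(ii), \eqref{eq:ab} and \eqref{eq:difference}, the numerator is less than
\[
	s_\ell - s_{\ell+1}
	\ = \ \frac{b_\ell (a_\ell - a_{\ell+1}) x^2}{s_\ell + s_{\ell+1}}
	\ < \ \frac{b_\ell^2 x^2}{8(\ell + 1/2)} .
\]
As to the denominator, $s_{j+1} > a_{j+1} x$ implies $L_j^2 > 1 + (a_j + a_{j+1})^2 x^2 = 1 + b_j^2 x^2$. Hence all of its factors exceed $1$, and
\[
	w_0 w_1 \ > \ b_0 b_1 x^2 \ = \ x^2 ,
	\qquad
	v_\ell \ > \ b_\ell \sqrt{c_\ell + x^2} .
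\]
Thus \eqref{eq:exact} is less than $1 \big/ \bigl( 8 (\ell + 1/2) \sqrt{c_\ell} \sqrt{c_\ell + x^2} \bigr)$, and \eqref{eq:error} follows from $c_\ell > \ell + 1/2 = k + 3/2$.
\end{proof}

\paragraph{A refinement.}
Only three factors of the denominator in \eqref{eq:exact} were used. Keeping all of them gives, for $x \ge 0$ and $k \ge 0$,
\begin{equation}
\label{eq:refined}
	\frac{|\wt\Delta_k|}{\Phi(-x)} \ \le \ \frac{1}{8 c_k (k+3/2)^{3/2} \sqrt{k + 3/2 + x^2}} .
\end{equation}
Since $c_k > k + 1/2$, this improves \eqref{eq:error} for $k \ge 1$, and it is $O(k^{-3})$ uniformly in $x \ge 0$. To prove it we may assume $x > 0$. The number $q := b_\ell g_\ell > 1$ satisfies $q - 1/q = b_\ell x$. As $L_j$ decreases in $j$, every factor of the denominator is at least $L_\ell = b_\ell \wt g_\ell > q$. The inequality $\sinh(\ell\theta) \ge \ell \sinh\theta$ with $\theta = \log q$ yields
\[
	q^\ell \ > \ q^\ell - q^{-\ell} \ \ge \ \ell b_\ell x \ = \ \sqrt{c_k} \, x .
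\]
So the product of the $2\ell$ factors other than $v_\ell$ exceeds $c_k x^2$. Using this in place of $w_0 w_1 > x^2$ proves \eqref{eq:refined}.

\paragraph{Remark.}
The derivation of \eqref{eq:error} in D\"umbgen (2026) evaluates a ratio of the form
\[
	\frac{x + \ell/g}{x + \ell/\check g} \ = \ 1 + \frac{\ell \, (\check g - g)}{(x \check g + \ell) g}
\]
with $g = \wt g_\ell$ and $\check g = U_\ell/b_\ell$, but the factor $\ell$ in the last numerator is omitted there. Once it is restored, the subsequent estimates give only $k+1$ times the right-hand side of \eqref{eq:error}. The argument via \eqref{eq:exact} shows that the bound is nevertheless correct as stated.

\end{document}
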